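\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ave}[1]{\left\langle #1\right\rangle_{e}}

\begin{document}
\title{The phase diagram of a minimal congestion model on sparse scale-free networks in the limit of long routes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the congestion model of De Martino, Dall'Asta, Bianconi and Marsili, random walkers queue at the nodes of a network, long queues reject arrivals with probability $\bar\eta$, and a walker is absorbed with probability $\mu$ at each hop. Its phase diagram on heterogeneous networks was predicted by assuming that the queues are independent. We derive it from the stochastic dynamics, on sparse uncorrelated power-law graphs with exponent $\gamma>2$ and minimum degree at least three. We let the size diverge, then the time, and finally send $\mu\to0$. The creation rate is of order $\mu$, $1-\bar\eta$ is of order $\mu^{1/(\gamma-1)}$, and the degree cut-off lies between order $1/(1-\bar\eta)$ and a power of $1/\mu$. In this regime, for every fixed rejection threshold, the two branches of the hysteresis loop are given away from their jumps by the smallest and the largest root of one explicit equation. The limiting curves display continuous, purely discontinuous and hybrid transitions. The jump of the ascending branch and the hysteresis are already present at small positive $\mu$.
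\end{abstract}

\section{Introduction}

A network that carries traffic can fail gradually, as a few nodes fall behind, or all at once. A recurring aim of the statistical physics of networks has been to trace this difference to the topology and to the routing rule. The usual order parameter is the fraction of the injected traffic that piles up in the queues \cite{ADG}. Simulations by Echenique et al.\ \cite{EGM} showed that it grows continuously under shortest-path routing, but can jump when the routing reacts to the traffic.

De Martino, Dall'Asta, Bianconi and Marsili \cite{DDBM1,DDBM2} reduced the question to a model of random walkers with queues, in which long queues reject part of their arrivals. Treating the queues as independent, they found a phase diagram with four regions on scale-free graphs \cite{DDBM2}. Weak control gives a continuous transition. Strong control gives a discontinuous one, at a load that does not depend on the largest degree. In two intermediate regions the transition is \emph{hybrid}: congestion starts continuously at the hubs, and the order parameter jumps at a higher load.

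The independence assumption is hard to remove. Without rejection the model is a Jackson network, which is solvable even in overload \cite{GM}. Without creation and absorption it is a misanthrope process with product equilibria \cite{CT}. For the full model no product form is known. Rigorous mean-field limits for misanthrope processes concern complete or dense graphs \cite{GJ,KM}, and the metastability results for communication networks in \cite{Tibi,OT,BRSV} also use a mean-field geometry. On sparse random graphs the large-size limit at fixed time is a process on an infinite tree \cite{Ram}, but this does not identify its long-time behavior. To our knowledge, the heterogeneous phase diagram has not been derived from the dynamics.

Here we derive it in the limit of long routes. A particle makes $1/\mu$ hops on average, and our small parameter is $\mu$. The mean degree stays bounded. We identify a window, $1-\bar\eta\asymp\mu^{1/(\gamma-1)}$, in which accumulation at the hubs competes with absorption. Inside it, for graphs of minimum degree at least three, we compute both branches of the order parameter and find all four regions.

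The idea that fast conservative motion makes a slow reaction mean-field goes back to \cite{DFL}, and was used for long times on lattices in \cite{DN}. We also use entropy production \cite{GPV}, a moving-particle estimate of a standard type \cite{KL,Q}, and the monotone construction of Loynes \cite{Loynes} (see \cite{BJL} for saturation arguments with coupled queues). Three features of the problem need further arguments. Time diverges before $\mu\to0$, and some queues diverge with it. The order parameter is produced by hubs that touch a vanishing fraction of the edges, so local equilibrium at typical nodes does not determine it. Finally, the limiting equation has several roots, and one must show which of them the dynamics selects.

Section~\ref{sec-model} defines the model and states the results. Section~\ref{sec-theory} derives the mean-field equation, selects its roots and discusses the phase diagram. Section~\ref{sec-concl} lists what remains open. Three lemmas are proved in the appendices.

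\section{The model}\label{sec-model}

\subsection{Definition of the model}

Node $i$ has neighbors $v(i)$, degree $k_i$ and a queue of $n_i$ particles. Particles are created at each node at rate $p$. A non-empty node tries at rate $1$ to send a particle to a uniformly chosen neighbor $j$. If $n_j\ge n^*$, the attempt is rejected with probability $\bar\eta$ and nothing changes. A particle that is not rejected is absorbed with probability $\mu$, and otherwise joins the queue at $j$. The integer $n^*\ge1$ is fixed, and we write
\[
\alpha=1-\bar\eta,\qquad \tilde n_i=\min(n_i,n^*).
\]

Fix a law $P_0$ on $\{3,4,\dots\}$ such that $k^\gamma P_0(k)\to c\in(0,\infty)$, with $\gamma>2$, and let $z$ be its mean. Let $P$ be $P_0$ conditioned on $k\le k_{max}$. The network $G_N$ is uniform among the simple graphs on $N$ nodes with a prescribed degree sequence. The degrees lie in $[3,k_{max}]$ and their empirical law tends to $P$ as $N\to\infty$.

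Start with $m$ particles at every node. As $N\to\infty$, the number of particles per node at time $t$ converges in probability to a constant $\nu_m(t)$ (see Section~\ref{sec-tree}). The order parameters of an initially empty and of an initially loaded network are
\begin{equation}\label{op}
\rho_\uparrow=\lim_{t\to\infty}\frac{\nu_0(t)}{pt},\qquad
\underline\rho_\downarrow=\sup_m\liminf_{t\to\infty}\frac{\nu_m(t)}{pt},\qquad
\overline\rho_\downarrow=\sup_m\limsup_{t\to\infty}\frac{\nu_m(t)}{pt}.
\end{equation}
We study them in the \emph{long-route limit}
\begin{equation}\label{limit}
\mu\to0,\qquad \frac p\mu\to\lambda,\qquad \frac{\alpha^{\gamma-1}}{\mu}\to x,\qquad \alpha k_{max}\to w,\qquad \log k_{max}=O\Big(\log\frac1\mu\Big),
\end{equation}
where $\lambda,x\in(0,\infty)$ and $w\in(0,\infty]$. On a given network, stronger control lowers both $x$ and $w$.

\subsection{Phenomenology in the limit of long routes}

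Let $\pi_u$ be the law on $\{0,\dots,n^*\}$ with $\pi_u(r)\propto u^r$. It is concentrated at $0$ for $u=0$ and at $n^*$ for $u=\infty$. For a \emph{fugacity} $s\in[0,\infty]$ put
\[
A(s)=\sum_k\frac{kP_0(k)}z\,[1-\pi_{sk}(n^*)],\qquad
B(s)=\sum_k\frac{P_0(k)}z\,[1-\pi_{sk}(0)].
\]
Then $B(s)=sA(s)$ for finite $s$, and $zB$ is an increasing homeomorphism from $[0,\infty]$ to $[0,1]$. Define
\begin{equation}\label{phiR}
\phi(s)=zA(s)B(s),\qquad
R(s)=cx\int_0^w\big[\kappa B(s)-A(s)\big]_+\,\kappa^{-\gamma}\,d\kappa .
\end{equation}
The function $\phi$ is positive on $(0,\infty)$ and vanishes at both ends. The function $R$ vanishes on $[0,1/w]$ and then increases strictly to $R(\infty)=\infty$. The equation that governs the model is
\begin{equation}\label{eos}
\lambda=\Psi(s),\qquad \Psi=\phi+R .
\end{equation}
It balances creation against absorption, $\phi$, and accumulation at the hubs, $R$. The ensemble equations of \cite{DDBM2} take this form when the terms that vanish under \eqref{limit} are dropped. In the notation of that paper, $A=1-\bar\chi$, $zB=1-\bar q$ and $k^*=1/(\alpha s)$.

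Let $s_-(\lambda)$ and $s_+(\lambda)$ be the smallest and the largest root of \eqref{eos}. Both are increasing in $\lambda$. Set $\rho_\pm(\lambda)=R(s_\pm(\lambda))/\lambda$.

\begin{thm}\label{th1}
The following statements hold in the limit \eqref{limit}.
\begin{itemize}
\item[(a)] If $s_-$ is continuous at $\lambda$, then $\rho_\uparrow\to\rho_-(\lambda)$. Moreover, in the long-time state reached from the empty network, the pair $(\tilde n_i,\tilde n_j)$ on a random edge with given degrees $k,k'$ converges in law to $\pi_{sk}\otimes\pi_{sk'}$, with $s=s_-(\lambda)$.
\item[(b)] If $s_+$ is continuous at $\lambda$, then $\underline\rho_\downarrow$ and $\overline\rho_\downarrow$ both tend to $\rho_+(\lambda)$.
\item[(c)] Suppose that $\rho_-$ jumps at $\lambda_3$. Then $\rho_+>\rho_-$ on an interval ending at $\lambda_3$. For all small $\mu$, the function $p\mapsto\rho_\uparrow$ itself has a jump at a point $(\lambda_3+o(1))\mu$, of size bounded away from zero.
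\end{itemize}
\end{thm}

We shall see that $\phi$ is strictly increasing on some interval $[0,s_0]$, and we fix such an $s_0>0$. Let $\phi_{max}$ be the maximum of $\phi$, and $s_\phi$ the largest point where it is attained. These numbers depend only on $P_0$ and $n^*$.

\begin{thm}\label{th2}
There are $x_0,x_1\in(0,\infty)$, depending only on $P_0$, $n^*$ and $s_0$, with the following properties. Write $\lambda_1=\phi(1/w)$.
\begin{itemize}
\item[i.] \emph{Continuous transition.} If $w\ge2/s_0$ and $x\ge x_1$, then $\rho_-=\rho_+$ is continuous, and is positive exactly for $\lambda>\lambda_1$.
\item[ii.] \emph{Hybrid transition.} If $1/s_0<w<\infty$ and $x\le x_0$, then $\rho_-$ leaves zero continuously at $\lambda_1>0$ and jumps at some $\lambda_3>\lambda_1$. The curve $\rho_+$ jumps at some $\lambda_2<\lambda_3$ and equals $\rho_-$ below $\lambda_2$. For fixed $x$ and large $w$ one has $\lambda_2>\lambda_1$, so this descending jump ends in a congested state. For fixed $w$ and small $x$ one has $\lambda_2<\lambda_1$, so it ends in the free phase.
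\item[iii.] \emph{Discontinuous transition.} If $w<1/s_\phi$, then $\rho_-$ vanishes for $\lambda\le\phi_{max}$ and jumps at $\phi_{max}$, whatever the value of $x$.
\end{itemize}
By contrast, if $\bar\eta=0$, $\mu\to0$, $k_{max}\to\infty$ and $p/\mu\to\lambda\in(0,\infty)$, then $\rho_\uparrow\to1$.
\end{thm}

\section{Analytical approach to the stationary state}\label{sec-theory}

All asymptotic statements refer to a sequence of parameters satisfying \eqref{limit}, and we pass to subsequences freely. The letter $C$ denotes constants independent of $\mu$, and $L$ denotes quantities bounded by a power of $\log(1/\mu)$. Both may change from line to line. Since $\gamma>2$, we have $L\sqrt\alpha\to0$ and $L\mu/\alpha\to0$.

\subsection{Dynamics on the limiting tree}\label{sec-tree}

Give each node a Poisson creation clock of rate $p$, and each directed edge $(i,j)$ a clock of rate $1/k_i$. Independently mark each ring of an edge clock as \emph{forced} with probability $\alpha$, and as \emph{absorbing} with probability $\mu$. At a ring, a particle leaves $i$ if $n_i>0$ and either $n_j<n^*$ or the ring is forced. It joins $j$ unless the ring is absorbing.

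This rule preserves the order $n\le n'$. Indeed, if only $n$ moves then $n_j<n^*\le n_j'$, and if only $n'$ moves then $n_i=0<n_i'$. The process also increases with $p$. The rule extends continuously to queue lengths in the compact set $\{0,1,\dots,\infty\}$. As a tool we allow a finite buffer $M>n^*$, replacing each $n_i$ by $\min(n_i,M)$ after every ring. This dynamics is again monotone, and it increases with $M$. The original model has $M=\infty$.

As $N\to\infty$, $G_N$ converges locally to the random tree whose root has degree law $P$ and whose other nodes have independent degrees with law proportional to $kP(k)$. Degrees are bounded, so the evolution of a queue over a finite time depends on finitely many clocks and initial values. Hence the process is defined on the tree, it depends continuously on its initial condition, and $\nu_m(t)$ is the mean queue length at the root (see \cite{Ram} for such limits).

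We write $\PP$ and $\E$ for the dynamics \emph{given} the tree. The bracket $\av{f_i}$ is the average over the tree, with $i$ the root, and $\av{f_i;S}=\av{f_i\one_S}$. For functions of a directed edge we put $\ave{f_{ij}}=\langle\sum_{j\in v(i)}f_{ij}\rangle$. As on a finite graph, $\ave{\cdot}$ is invariant under reversal of the edge and under a non-backtracking step, and the degree-biased average is stationary for the random walk.

A \emph{factor} is a field $(g_i)$ in which $g_i$ is a fixed measurable function of the tree and its clocks, seen from $i$. It can be approximated in probability by bounded factors of finite radius, which can also be evaluated on $G_N$.

We need one property of $G_N$ that is not local. By \cite[Lemma~5.3]{BKW}, there is an absolute constant $h_0>0$ such that a random graph with prescribed bounded degrees, all at least three, has Cheeger constant at least $h_0$ with probability tending to one. Here the Cheeger constant is the least ratio of outgoing edges to total degree, over sets carrying at most half of the total degree. Let $Q$ be the lazy random walk. By Cheeger's inequality there is an absolute $\omega<1$ such that every bounded factor satisfies
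\begin{equation}\label{mix}
\|Qg-\bar g\|\le\omega\|g-\bar g\|,\qquad\text{where }\ \|g\|^2=\av{k_i\,\E g_i^2},\quad \bar g=\frac{\av{k_i\,\E g_i}}{\av{k_i}} .
\end{equation}
Indeed, on $G_N$ this holds for each realization of $g$, with $\bar g$ replaced by the degree-weighted empirical mean. For factors of finite radius that mean converges to $\bar g$, and the general case follows by approximation.

A \emph{window} is the process during a time interval of length $T\ge1$, started from a factor of the earlier clocks. The earlier creation rates may differ from $p$. In a window, $\PP$ and $\E$ include an average over a uniform time. Let $b_i=\one(n_i>0)$, and let $a_i$ be $1$ if $n_i<n^*$ and $\alpha$ otherwise. The drift of queue $i$, and the drift that it would have if it were infinite, are
\[
d_i=p+\sum_{j\in v(i)}\Big[(1-\mu)\frac{a_ib_j}{k_j}-\frac{b_ia_j}{k_i}\Big],\qquad
X_i=p+\sum_{j\in v(i)}\Big[(1-\mu)\frac{\alpha b_j}{k_j}-\frac{a_j}{k_i}\Big].
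\]
The function $X_i$ increases with the configuration, and $d_i\ge X_i$, with equality when $n_i\ge n^*$. Put $D_i=\E d_i$. With a finite buffer, particles overflow at $i$ at the mean rate
\[
\Omega_i=\E\Big[\one(n_i=M)\Big(p+(1-\mu)\alpha\sum_{j\in v(i)}b_j/k_j\Big)\Big].
\]
We set $\Omega_i=0$ if $M=\infty$. The mean net gain of queue $i$ during the window is $T(D_i-\Omega_i)$. Reversing the edge in the inflow term gives
\begin{equation}\label{mass}
\av{D_i}=p-\mu J,\qquad J=\ave{\E[b_ia_j]/k_i}\le1 .
\end{equation}

A \emph{steady state} is a trajectory $Z(t)$, $t\in\mathbb R$, with $M=\infty$, such that $Z(t)$ is a fixed factor of the past clocks seen from time $t$, and such that
\begin{equation}\label{steady}
D_i=(\E X_i)_+\quad\text{for every }i.
\end{equation}
Some of its queues may be infinite.

\begin{lem}\label{lem-steady}
For every $m$ there is a steady state $Z^m$ whose drifts satisfy $\limsup_t\nu_m(t)/t\le\av{D_i}$. The process started empty increases stochastically to $Z^0$, and in that case $\nu_0(t)/t\to\av{D_i}$.
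\end{lem}

Let $u_{ij}=b_ia_j/k_i$. We measure the violation of detailed balance across an edge by
\[
\HH_{ij}=\int\big(\sqrt{dF}-\sqrt{dF'}\big)^2 ,
\]
where $F$ is the image of the measure $u_{ij}\PP$ under the hop $i\to j$, and $F'=u_{ji}\PP$. This squared Hellinger distance is symmetric in $i$ and $j$. It is convex and weakly lower semicontinuous in $\PP$, and it decreases on taking marginals.

\begin{lem}\label{lem-entropy}
For small $\mu$, every window satisfies
\[
\ave{\HH_{ij}}\le\av{(D_i-\Omega_i)\log(\alpha k_i)}+p\av{\log\Big(1+\frac{\PP(n_i>n^*)}{\alpha}\Big)}
+C\Big(\mu+\av{\Omega_i}\log\frac1\mu+\frac1T\log\frac T\mu\Big),
\]
with $C$ independent of the window, of $T$ and of $M$.
\end{lem}

Call a node \emph{open} if $n_i<n^*$ and \emph{overfull} if $n_i>n^*$. From now on, $\psi$ denotes a function of $n_i$ with values in $[0,1]$.

\begin{lem}\label{lem-path}
Let $\Gamma$ be a simple path from $j$ to $j'\ne j$ whose length and degrees are at most $K$. Let $\HH_\Gamma$ be the sum of $\HH$ over its edges. There is an absolute constant $C_0$ such that
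\begin{equation}\label{path1}
\PP(\Gamma\text{ has both an open and an overfull node})\le K^{C_0}(\alpha+\HH_\Gamma)
\end{equation}
and, for $i\notin\Gamma$ and $0\le r<n^*$,
\begin{equation}\label{path2}
\left|\frac{\E[\psi;\,\tilde n_j=r+1,\ n_{j'}<n^*]}{k_j}-\frac{\E[\psi;\,\tilde n_j=r,\ n_{j'}>0]}{k_{j'}}\right|\le K^{C_0}\big(\alpha+\sqrt{\HH_\Gamma}\big).
\end{equation}
\end{lem}

\subsection{Mean-field equations at the ensemble level}

A family of windows, one for each $\mu$, is called \emph{slow} if $T=1/(\mu\log(1/\mu))$, $\av{\Omega_i}=O(\mu)$, and one of two conditions holds. Either the windows are parts of steady states, or the queues have finite means and the law is stochastically monotone in time, in the same direction on every tree. In both cases $D_i-\Omega_i$ has a constant sign. Therefore \eqref{mass} and Lemma~\ref{lem-entropy} give
\begin{equation}\label{slow}
\av{|D_i-\Omega_i|}=O(\mu),\qquad \ave{\HH_{ij}}\le L\mu .
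\end{equation}
During a slow window the probability that $n_i(t)\ge r$ varies by at most $T|D_i-\Omega_i|$, which tends to zero on average. We say that a slow family has \emph{fugacity} $s\in[0,\infty]$ if its density of busy nodes, $\av{\E b_i}$, tends to $zB(s)$. Every slow family has a subsequence with a fugacity.

\begin{prop}\label{prop-local}
Consider a slow family with fugacity $s$.
\begin{itemize}
\item[(a)] The quantity $\Delta_{ij}=\sup_\psi\sum_{r=0}^{n^*}\big|\E[\psi;\tilde n_j=r]-\pi_{sk_j}(r)\E\psi\big|$ satisfies $\ave{\Delta_{ij}}\to0$. Moreover $J\to\phi(s)$.
\item[(b)] $\liminf\mu^{-1}\av{(\E X_i)_+}\ge R(s)$.
\item[(c)] If $s<\infty$ and $0<\kappa_0<1/s$, then
\begin{align}
\mu^{-1}\big\langle\sup\nolimits_\psi\E[\psi X_i];\ \alpha k_i\ge\kappa_0\big\rangle&\to R(s),\label{c1}\\
\av{(\E X_i)_+;\ \alpha^{-1/2}\le k_i<\kappa_0/\alpha}&=o(\mu),\label{c2}\\
\av{\log\big(1+\PP(n_i>n^*)/\alpha\big)}&=o(\log(1/\mu)).\label{c3}
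\end{align}
\end{itemize}
\end{prop}

\begin{proof}
\emph{Step 1: exchange with a distant node.} Consider the factors $g_i=\one(n_i(t)<n^*)$ and $g_i'=\one(n_i(t)>0)/k_i$. The degrees are uniformly integrable as $\mu\to0$, so $\bar g$ and $\bar g'$ vary by $o(1)$ during the window. Along a subsequence they converge, uniformly in time, to numbers $\hat A$ and $\hat B=B(s)$. Since $g_i+g_i'\ge1/k_i$, we have $\hat A+\hat B\ge1/z$.

Let $\ell=\lceil\log^2\mu\rceil$ and $K=\ell^{2+2/(\gamma-2)}$. Given a directed edge $(i,j)$, continue it by $\ell+1$ non-backtracking random steps, and then take $\ell$ steps of $Q$. This walk never returns to $j$, and so it never visits $i$. Let $j'$ be its endpoint, $\Gamma$ the simple path from $j$ to $j'$, and $\mathbf E_{ij}$ the average over the walk.

Let $\beta_{ij}$ be the probability that the walk, including $j$, meets a degree larger than $K$. It depends only on the branch of the tree beyond $j$. Let
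\[
\Xi_{ij}=K^{2C_0}\,\mathbf E_{ij}\HH_\Gamma+\E\big|\mathbf E_{ij}g_{j'}-\bar g\big|+\E\big|\mathbf E_{ij}g'_{j'}-\bar g'\big| .
\]
The walk is stationary under $\ave{\cdot}$, and it crosses every edge of $\Gamma$. By \eqref{mix} and \eqref{slow},
\begin{equation}\label{errors}
\ave{\beta_{ij}}\le C\ell K^{2-\gamma}\to0,\qquad \ave{\Xi_{ij}}\le L\mu+C\omega^\ell\le L\mu .
\end{equation}
We now average \eqref{path2} and \eqref{path1} over the walks that meet no degree larger than $K$. In \eqref{path1} we keep only the event that $j$ is overfull and $j'$ is open. This gives
\begin{gather}
\Big|\frac{\hat A}{k_j}\,\E[\psi;\tilde n_j=r+1]-\hat B\,\E[\psi;\tilde n_j=r]\Big|\le o(1)+C\beta_{ij}+C\sqrt{\Xi_{ij}},\label{db}\\
\big(\hat A-o(1)-\beta_{ij}\big)\,\PP(n_j>n^*)\le L\alpha+\Xi_{ij},\label{over}
\end{gather}
where the terms $o(1)$ depend neither on the edge nor on $\psi$. Inequality \eqref{db} is an approximate form of the single-node detailed balance assumed in \cite{DDBM2}.

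\emph{Step 2: typical edges.} Put $\hat s=\hat B/\hat A\in[0,\infty]$. The linear system $\hat Ay_{r+1}=k\hat By_r$ for $0\le r<n^*$, together with $\sum_ry_r=\E\psi$, has the unique solution $y_r=\pi_{\hat sk}(r)\E\psi$. Define $\Delta_{ij}$ for the moment with $\hat s$ in place of $s$. Then \eqref{db} gives, for every fixed $k_0$,
\begin{equation}\label{delta}
\Delta_{ij}\le2\,\one(k_j>k_0)+C(k_0)\big(o(1)+\beta_{ij}+\sqrt{\Xi_{ij}}\big).
\end{equation}
By \eqref{errors}, $\ave{\Delta_{ij}}\to0$. Taking $\psi=1$ yields $\hat B=B(\hat s)$ and $\hat A=A(\hat s)$. Hence $\hat s=s$, and we write $A=A(s)$ and $B=B(s)$. Taking $\psi=b_i$ shows that
\[
\E[b_ia_j]=[1-\pi_{sk_i}(0)][1-\pi_{sk_j}(n^*)]+O(\alpha+\Delta_{ij}+\Delta_{ji}).
\]
The two degrees are independent, so $J\to zAB$. This proves (a).

If $s<\infty$ then $A>0$. By \eqref{errors} and Markov's inequality, all but a fraction $o(1)$ of the edges have $\beta_{ij}\le A/2$ and $\Xi_{ij}\le\alpha$. For these, \eqref{over} gives $\PP(n_j>n^*)\le L\alpha$. Thus the logarithm in \eqref{c3} is at most $\log L$ outside a fraction $o(1)$ of the nodes. It is at most $\log(2/\alpha)$ everywhere, and \eqref{c3} follows.

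\emph{Step 3: hubs.} Call $i$ a hub if $k_i\ge\alpha^{-1/2}$, and consider the bounded quantity
\[
\theta_i=\frac1{1+\alpha k_i}\,\sup_\psi\big|\E[\psi X_i]-(\alpha k_iB-A)\E\psi\big| .
\]
By the definition of $X_i$, with all sums taken over $j\in v(i)$,
\[
\theta_i\le o(1)+\frac1{k_i}\sum_j\Delta_{ij}+\Big|\frac1{k_i}\sum_j\frac{1-\pi_{sk_j}(0)}{k_j}-B\Big|+\Big|\frac1{k_i}\sum_j[1-\pi_{sk_j}(n^*)]-A\Big| .
\]
Fix $\delta>0$ and insert \eqref{delta} with $k_0$ large. Given the degree of the root $i$, the pairs $(k_j,\beta_{ij})$ are independent, with a common law that does not depend on $k_i$. By Hoeffding's inequality, the terms not involving $\Xi$ add up to at most $\delta/2$ at a hub, except with probability $C\exp(-\alpha^{-1/2}/C)$. The remaining term can exceed $\delta/2$ only if $\sum_j\Xi_{ij}\ge k_i/C$. So \eqref{errors} gives $\av{k_i;\ i\text{ hub},\ \theta_i>\delta}\le L\mu$. At a hub $1+\alpha k_i\le2\sqrt\alpha\,k_i$, and therefore
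\begin{equation}\label{hubs}
\av{1+\alpha k_i;\ i\text{ hub},\ \theta_i>\delta}=o(\mu)\qquad\text{for every }\delta>0 .
\end{equation}

For any $\kappa_0>0$, the power-law tail gives $\av{1+\alpha k_i;\ \alpha k_i\ge\kappa_0}=O(\mu)$. On these nodes \eqref{hubs} lets us replace either $(\E X_i)_+$ or $\sup_\psi\E[\psi X_i]$ by $(\alpha k_iB-A)_+$, with total error $o(\mu)$. By Riemann sums,
\[
\mu^{-1}\av{(\alpha k_iB-A)_+;\ \alpha k_i\ge\kappa_0}\to cx\int_0^w\one(\kappa\ge\kappa_0)\,(\kappa B-A)_+\,\kappa^{-\gamma}d\kappa .
\]
This proves \eqref{c1}, and also (b) on letting $\kappa_0\to0$. Finally, let $\kappa_0<1/s$, so that $\kappa_0B-A<0$. If $\delta$ is small, every hub with $\alpha k_i<\kappa_0$ and $\theta_i\le\delta$ has $\E X_i<0$. Thus \eqref{hubs} implies \eqref{c2}.
\end{proof}

A sparse random graph contains atypical regions, where nodes of low degree might also trap particles. A fraction of order $\mu$ of such nodes could already change the order parameter. The next proof excludes this by using the sign of the entropy production.

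\begin{prop}\label{prop-steady}
If a family of steady states has fugacity $s$, then $s<\infty$, $\Psi(s)=\lambda$ and $\av{D_i}/\mu\to R(s)$. Moreover $\av{D_i;\ \alpha k_i<\kappa_0}=o(\mu)$ for $0<\kappa_0<1/s$.
\end{prop}

\begin{proof}
By \eqref{mass}, \eqref{steady} and Proposition~\ref{prop-local}(b), $R(s)\le\lambda$. So $s<\infty$. The law of a steady state does not depend on time, and we may let $T\to\infty$ in Lemma~\ref{lem-entropy}. With \eqref{c3} this gives
\[
0\le\av{D_i\log(\alpha k_i)}+o\big(\mu\log(1/\mu)\big).
\]
By \eqref{steady}, $0\le D_i\le p+\alpha k_i$. Hence the nodes with $\alpha k_i\ge1$ contribute $O(\mu)$ to the bracket, and the contribution of every other node is at most zero. For $k_i<\alpha^{-1/2}$ we have $\log(\alpha k_i)\le-\log(1/\mu)/C$. It follows that $\av{D_i;\ k_i<\alpha^{-1/2}}=o(\mu)$.

Together with \eqref{c2}, this proves the last claim. Now \eqref{c1} and Proposition~\ref{prop-local}(b) give $\av{D_i}/\mu\to R(s)$. Finally \eqref{mass} and Proposition~\ref{prop-local}(a) give $\lambda=\phi(s)+R(s)$.
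\end{proof}

\subsection{The two branches of the hysteresis loop}

We now prove Theorem~\ref{th1}. The principle is that a monotone evolution can cross a fugacity $s$ upwards only if $\Psi(s)\le\lambda$, and downwards only if $\Psi(s)\ge\lambda$.

\paragraph{The ascending branch.}
Pass to a subsequence along which $Z^0$ has a fugacity $s$. By Lemma~\ref{lem-steady} and Proposition~\ref{prop-steady}, $\Psi(s)=\lambda$ and $\rho_\uparrow\to R(s)/\lambda$.

Let $0<\sigma<s$. For the process started empty, the density of busy nodes increases continuously in time from $0$ to its value in $Z^0$. For small $\mu$ it therefore equals $zB(\sigma)$ at some time. The windows that begin at those times form a slow family with fugacity $\sigma$. In them $D_i\ge0$ by monotonicity, and $D_i\ge\E X_i$. Hence \eqref{mass} and Proposition~\ref{prop-local}(a,b) give $\lambda\ge\Psi(\sigma)$.

Thus $s$ is a root and $\Psi\le\lambda$ on $[0,s]$. So $s_-(\lambda)\le s\le s_-(\lambda')$ for every $\lambda'>\lambda$. At a continuity point this forces $s=s_-(\lambda)$ along every subsequence. The factorization is Proposition~\ref{prop-local}(a), and part (a) of the theorem is proved.

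\paragraph{The descending branch.}
Choose $m=m(\mu)$ attaining the supremum in $\overline\rho_\downarrow$ up to $o(1)$. Any subsequential fugacity of $Z^{m(\mu)}$ is a root of \eqref{eos}, and $R$ is non-decreasing. Lemma~\ref{lem-steady} and Proposition~\ref{prop-steady} give $\limsup\overline\rho_\downarrow\le\rho_+(\lambda)$.

For the lower bound we construct a comparison process that decreases in time. Fix $\lambda'$ larger than the maximum of $\Psi$ on $[0,s_+(\lambda)]$. Let $Z'$ be the state $Z^0$ for the creation rate $p'=\lambda'\mu$. Along a subsequence it has a finite fugacity $s'>s_+(\lambda)$. Fix $0<\kappa_0<1/s'$.

Let $Z'_M$ be the stationary state with rate $p'$ and buffer $M$, obtained as an increasing limit by starting empty in the remote past. Exchanging two increasing limits shows that $Z'_M\uparrow Z'$ as $M\to\infty$. In $Z'_M$, stationarity gives $\Omega_i=D_i$. By Proposition~\ref{prop-steady} we can therefore choose $M=M(\mu)\ge n^*+\mu^{-2}$ so that $Z_M'$ satisfies
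\begin{equation}\label{overflow}
\av{\Omega_i}\le p',\qquad \av{\Omega_i;\ \alpha k_i<\kappa_0}=o(\mu),
\end{equation}
and its density of busy nodes tends to $zB(s')$.

Start from $Z'_M$, keep the buffer, and lower the creation rate to $p$. The law at any later time is dominated by the initial one. By monotonicity and the Markov property, the law decreases in time. In particular \eqref{overflow} remains true, so the windows of this process are slow. We claim that any fugacity $\sigma$ of such windows satisfies
\begin{equation}\label{down}
\Psi(\sigma)\ge\lambda .
\end{equation}

Note that $\sigma\le s'<1/\kappa_0$. The mean queue lengths decrease, so $D_i\le\Omega_i$, and the nodes with $\alpha k_i<\kappa_0$ contribute at most $o(\mu)$ to $\av{D_i}$. For the other nodes take $\psi(n)=(n-n^*)_+/(M-n^*)$ on $\{0,\dots,M\}$, and define a non-decreasing function $f$ by $f(n+1)-f(n)=1-\psi(n)$. Overflow does not affect $f$, because $\psi(M)=1$. Particles leave $i$ at rate at most $1$, and $\psi d_i=\psi X_i$. So the drift of $f(n_i)$ is at least $d_i-\psi X_i-\mu^2$. The mean of $f(n_i)$ does not increase, and hence
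\[
D_i\le\E[\psi X_i]+\mu^2 .
\]
By \eqref{c1}, $\limsup\av{D_i}/\mu\le R(\sigma)$. Now \eqref{mass} and Proposition~\ref{prop-local}(a) prove \eqref{down}.

Let $X_i^\infty$ be the decreasing limit in time of the mean of $X_i$ in this process. The original model, started with $M$ particles at each node, dominates the process. Its mean drift at $i$ is therefore at least $X_i^\infty$ at all times. Since queues are non-negative,
\[
p\,\underline\rho_\downarrow\ge\av{(X_i^\infty)_+}.
\]
Choose windows so late that $\av{(\E X_i)_+}$ is within $o(\mu)$ of the right-hand side. Along a subsequence they have a fugacity $s\le s'$, and Proposition~\ref{prop-local}(b) gives $\liminf\underline\rho_\downarrow\ge R(s)/\lambda$.

By continuity in time, every $\sigma\in(s,s')$ is the fugacity of some earlier windows, and so satisfies \eqref{down}. Also $\Psi>\lambda$ on $[s',\infty)$. Thus $\Psi\ge\lambda$ on $[s,\infty)$, and $s\ge s_+(\lambda'')$ for every $\lambda''<\lambda$. At a continuity point this gives $s\ge s_+(\lambda)$, which proves part (b).

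\paragraph{The jump at positive $\mu$.}
In the sector $|\arg u|<\pi/(2n^*)$, the polynomial $1+u+\dots+u^{n^*}$ has real part at least $1$. So the series for $B$ converges uniformly there, and $\Psi$ is analytic on $(1/w,\infty)$. Being unbounded, it is not constant on any subinterval.

Let $s_a=s_-(\lambda_3)$ and $s_b=\lim_{\lambda\downarrow\lambda_3}s_-(\lambda)$. The function $s_-$ is left-continuous, so the hypothesis of (c) says that $R(s_a)<R(s_b)$. Since $\Psi\le\lambda_3$ on $[0,s_b]$, there are $\delta>0$ and a closed interval $I\subset(\max(s_a,1/w),s_b)$ of positive length on which $\Psi\le\lambda_3-2\delta$. For $\lambda\in(\lambda_3-\delta,\lambda_3)$, the roots $s_-$ and $s_+$ lie on opposite sides of $I$. Hence $\rho_+>\rho_-$ there.

For $|\lambda-\lambda_3|\le\delta$ no root lies in $I$. By Proposition~\ref{prop-steady} and compactness, for small $\mu$ the function $p\mapsto p\rho_\uparrow/\mu$ takes no value in $R(I)$ when $|p/\mu-\lambda_3|\le\delta$. This function is non-decreasing. By part (a), for small $\mu$ it lies below $R(I)$ at any fixed $p/\mu<\lambda_3$, and above $R(I)$ at any fixed $p/\mu>\lambda_3$. It must jump across $R(I)$ at a point $(\lambda_3+o(1))\mu$. This completes the proof of Theorem~\ref{th1}.\qed

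\subsection{The general phase diagram}

We turn to Theorem~\ref{th2}. The derivative of $u\mapsto1-\pi_u(0)$ is bounded and continuous on $[0,\infty)$, and equals $1$ at $0$. Hence $B$ is continuously differentiable with $B'(0)=1$. Since $\phi=zB^2/s$, we get $\phi'(s)\to z$ as $s\to0$, so $s_0$ exists. The function $\Psi$ is then strictly increasing on $[0,s_0]$ for all $x$ and $w$.

\emph{i.} Write $R=cxB\int_0^w(\kappa-1/s)_+\kappa^{-\gamma}d\kappa$. For $s\ge s_0$ and $w\ge2/s_0$, the bounds $B'\ge0$ and $zB\le1$ give
\[
\Psi'(s)\ge\frac{B(s)}{s^2}\Big(cx\int_{1/s_0}^{2/s_0}\kappa^{-\gamma}d\kappa-1\Big).
\]
This is positive for large $x$. Then \eqref{eos} has a unique root, which is continuous in $\lambda$ and exceeds $1/w$ exactly when $\lambda>\lambda_1$.

\emph{ii.} Uniformly in $w$ we have $R(s)\le Cxs^{\gamma-2}$. Choose $s_1>s_0$ with $\phi(s_1)<\phi(s_0)/2$. Then choose $x_0$ so that $R(s_1)<\phi(s_0)/2$ for $x\le x_0$, which gives $\Psi(s_1)<\Psi(s_0)$. The root $s_-$ is continuous for $\lambda<\Psi(s_0)$ and crosses $1/w$ at $\lambda_1$. It jumps over $s_1$ at $\lambda_3=\max_{[s_0,s_1]}\Psi$.

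Let $\lambda_2=\min_{[s_0,\infty)}\Psi$, so that $0<\lambda_2<\Psi(s_0)\le\lambda_3$. Below $\lambda_2$ the root is unique, and at $\lambda_2$ the root $s_+$ jumps over $s_0$. Both jumps change $R$, because $s_0>1/w$. For fixed $x$, $\lambda_2$ does not decrease with $w$, whereas $\lambda_1\to0$ as $w\to\infty$. For fixed $w$, $\lambda_2\to0$ as $x\to0$, because $\phi(\infty)=0$.

\emph{iii.} Here $\Psi=\phi$ on $[0,1/w]$, and $\phi(1/w)<\phi_{max}$. For $\lambda\le\phi_{max}$ the smallest root is at most $s_\phi$, where $R=0$. For $\lambda>\phi_{max}$ it lies beyond a fixed neighborhood of $1/w$, where $R$ is bounded away from zero.

Finally let $\bar\eta=0$. In the increasing limit of the process started empty, put $g_i=\E b_i/k_i$. The inequality $D_i\ge0$ implies $2k_i(g-Qg)_i\le p$. Multiplying by $g_i$, averaging and using \eqref{mix}, we obtain $2(1-\omega)\|g-\bar g\|^2\le p\to0$. For each $k_0$, a fraction of the nodes bounded away from zero has $g_i\le1/k_0$. Hence $\bar g\to0$. Then $J=\av{k_i}\bar g\to0$, and $\rho_\uparrow=1-\mu J/p\to1$.\qed

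\subsection{Relation to condensation and to the fundamental diagram}

Equation \eqref{eos} connects three phenomena discussed in \cite{DDBM2}. In the conserved model, a node of degree $k$ has a normalizable equilibrium at fugacity $s$ only if $\alpha ks<1$. The term $R$ is the flux into the nodes that violate this condition. So, in the limit \eqref{limit}, congestion is condensation fed at a constant rate. The term $\phi$ is the flux of the conserved model with capacity $n^*$, that is, its fundamental diagram as a function of the fugacity. Since $R$ is non-decreasing, a jump is possible only because this diagram has a falling branch.

In region \emph{iii} the critical load is the top of the fundamental diagram. It depends on neither $x$ nor $w$, in agreement with \cite{DDBM2}. Its value can be compared with the value $p/\mu=k_{min}/z$ given there for $n^*\to\infty$. In that limit
\[
\phi(s)\to\frac1{zs}\Big[\sum_kP_0(k)\min(1,sk)\Big]^2 .
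\]
At $s=1/k_{min}$ this equals $k_{min}/z$, and its left derivative has the sign of $2P_0(k_{min})-1$. So for large $n^*$ the critical load $\phi_{max}$ exceeds $k_{min}/z$ whenever $P_0(k_{min})<1/2$.

\section{Conclusions}\label{sec-concl}

In the limit \eqref{limit}, the mean-field description of congestion on sparse scale-free networks is exact at infinite time. An empty network selects the smallest root of \eqref{eos}, and a heavily loaded one selects the largest. Traffic control creates a free-flow phase at loads where the uncontrolled network traps almost every particle. Depending on its strength, it produces a continuous, a hybrid or a discontinuous transition.

Some questions are left open. The words ``free'' and ``continuous'' refer here to the limiting curves. At fixed $\mu$ we do not exclude rare congested nodes, or further jumps whose size vanishes with $\mu$. The size diverges before the time, so we obtain no rate for the lifetime of the metastable branch on a finite network. The cut-off is tied to $\mu$ rather than to $N$. Nodes of degree two, which are present in the simulations of \cite{DDBM2}, destroy the uniform expansion \eqref{mix} and are not covered.

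\appendix

\section{Construction of the steady states}

We prove Lemma~\ref{lem-steady}. Fix the tree, and let $\Phi_{u,t}$ be the monotone continuous map defined by the clocks in $[u,t)$. Write $m$ for the constant configuration, and set
\[
Y^h(t)=\sup_{t_0\le t-h}\Phi_{t_0,t}(m),\qquad Y(t)=\lim_{h\to\infty}Y^h(t).
\]
For $u<t$ we have $Y(t)\le\Phi_{u,t}Y^h(u)$, and hence $Y(t)\le\Phi_{u,t}Y(u)$. It follows that $\Phi_{u,t}Y(u)$ increases, as $u\to-\infty$, to a limit $Z(t)\ge Y(t)$. By continuity $Z(t)=\Phi_{u,t}Z(u)$. We take $Z^m=Z$.

Fix a node $i$, and let $V$ be $Y^h$ or $Z$. Let $S^V(u)$ be the net gain of $i$ during $[u,0)$ when, at each ring, $i$ is treated as infinite and its neighbors as being in the state $V$. The clocks are ergodic in time and $V$ depends only on the past. So $S^V(u)/|u|\to\E X_i(V)$ almost surely as $u\to-\infty$. Any trajectory with $n\le V$ on $[u,0]$ satisfies
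\begin{equation}\label{loynes}
n_i(0)\le\max\Big\{n_i(u)+S^V(u),\ n^*+\sup_{u\le u'\le0}S^V(u')\Big\},
\end{equation}
as one sees by considering the last passage of $n_i$ from $n^*-1$ to $n^*$, if there is one.

Apply \eqref{loynes} to $\Phi_{t_0,\cdot}(m)$, with $V=Y^h$ and $u=t_0+h$. Here $n_i(u)=o(|t_0|)$ almost surely. We obtain
\[
\limsup_{t_0\to-\infty}\frac{\Phi_{t_0,0}(m)_i}{|t_0|}\le\big(\E X_i(Y^h)\big)_+ ,
\]
and also that $Y_i(0)<\infty$ whenever $\E X_i(Y^h)<0$. As $h\to\infty$, $\E X_i(Y^h)$ decreases to $\E X_i(Y)\le\E X_i(Z)$. A queue is bounded by $m$ plus a Poisson count of bounded rate, which gives uniform integrability. Therefore $\limsup_t\nu_m(t)/t\le\av{(\E X_i(Z))_+}$.

It remains to verify \eqref{steady}. Suppose that $\E X_i(Z)<0$. Then $Y_i$ is finite, by the above. Apply \eqref{loynes} to $\Phi_{u,\cdot}Y(u)$ with $V=Z$. As $u\to-\infty$, the first term in the maximum tends to $-\infty$ in probability and the second stays bounded. So $Z_i(0)<\infty$ almost surely.

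The event $Z_i(0)=\infty$ is invariant under time shifts, and thus has probability $0$ or $1$. If it has probability $1$, then $D_i=\E X_i$, and this is non-negative by the previous paragraph. If it has probability $0$, then $Z_i(t)/t\to D_i$ by the ergodic theorem, so stationarity gives $0=D_i\ge\E X_i$. In both cases \eqref{steady} holds.

For $m=0$, $\Phi_{t_0,0}(0)$ increases to $Z^0(0)$ as $t_0\to-\infty$. The drift $d_i$ is bounded and continuous, so $\nu_0'(t)$ converges to the value of $\av{D_i}$ in $Z^0$.\qed

\section{Entropy production}

We prove Lemma~\ref{lem-entropy}. Consider first the dynamics on $G_N$ with a finite buffer and a deterministic initial configuration. Its law $\mathcal P_t$ is positive for $t>0$. The hops are reversible for the weight
\[
W(n)=\prod_ik_i^{n_i}\alpha^{(n_i-n^*)_+}=\prod_i(\alpha k_i)^{n_i}\alpha^{-\tilde n_i}.
\]
Put $f=\mathcal P_t/W$ and $\mathcal F(t)=\sum_n\mathcal P_t(n)\log f(n)$. Then $\mathcal F'(t)$ is the sum, over all transitions $n\to n'$, of the probability flow times $\log(f(n')/f(n))$. There are three kinds of transitions. Until we integrate in time, $\HH$ and $\Omega$ refer to $\mathcal P_t$.

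\emph{Hops.} Two opposite flows $y,y'$ contribute $-(y-y')\log(y/y')\le-4(\sqrt y-\sqrt{y'})^2$. These pairs account for all terms of $\HH_{ij}$, except those in which a hop would exceed the buffer. The latter terms add up to at most $C\sum_i\Omega_i$. For $\mu\le1/2$ the hops therefore contribute at most
\[
-\sum_i\sum_{j\in v(i)}\HH_{ij}+C\sum_i\Omega_i .
\]

\emph{Creations.} Let $n^+$ be the result of a creation at $i$, with $n^+=n$ if $n_i=M$. By Jensen's inequality, creations at $i$ contribute at most
\[
p\log\sum_nW(n)f(n^+)\le p\log\Big(1+\frac{\mathcal P_t(n_i>n^*)}\alpha\Big),
\]
because $W(n)/W(n^+)$ equals $1/(k_ia_i)$ when $n_i<M$.

\emph{Removals.} Suppose that a particle is deleted from $i$ at rate $q(n)$, giving the configuration $n^-$. We have $W(n)/W(n^-)\le k_i$. Apply the inequality $\log y\le\tau y+\log(1/\tau)$ to $y=\mathcal P_t(n^-)/\mathcal P_t(n)$. The contribution is then at most
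\[
\tau\sup q+\log(k_i/\tau)\sum_n\mathcal P_t(n)q(n).
\]
For absorption $q\le\mu$, and $\tau=1$ gives $\mu(1+\log k_i)$. For hops that end in an overflow $q\le1$, and we take $\tau=\mu$. In total, removals contribute at most $C\mu N+C\log(1/\mu)\sum_i\Omega_i$.

We now integrate over $[0,T]$. The difference $\mathcal F(0)-\mathcal F(T)$ is the Shannon entropy of $\mathcal P_T$ plus the mean increase of $\log W$. Each integer $n_i(T)-n_i(0)$ has mean absolute value at most $Ck_{max}T$. By subadditivity, the entropy is at most $CN\log(T/\mu)$. The mean increase of $\log W$ is at most
\[
T\sum_i(D_i-\Omega_i)\log(\alpha k_i)+Nn^*\log(1/\alpha),
\]
where $D_i$ and $\Omega_i$ are now averaged over time. Divide by $NT$. By the convexity of $\HH$ and the concavity of the logarithm, we obtain the stated inequality on $G_N$, with empirical averages in place of brackets. The same two properties extend it to random initial configurations. Letting $M\to\infty$ extends it to the infinite buffer.

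Finally, approximate the initial factor of a window by bounded factors of finite radius. Run the dynamics from these on $G_N$, let $N\to\infty$, and then remove the approximation. The laws around the root converge weakly. The right-hand side converges, because it is built from means of bounded continuous local functions. The left-hand side is lower semicontinuous, and Fatou's lemma concludes the proof.\qed

\section{Detailed balance along a path}

We prove Lemma~\ref{lem-path}. If $\Gamma$ has an open and an overfull node, then it has a subpath $j_0,\dots,j_h$, in one of its two directions, on which $j_0$ is overfull, $j_h$ is open, and every other node holds exactly $n^*$ particles. Fix such a subpath and call this event $S_h$. For $q=h,\dots,1$, let $S_{q-1}$ be the image of $S_q$ under the hop $j_{q-1}\to j_q$.

On $S_q$ this hop has $u=1/k_{j_{q-1}}$. On $S_{q-1}$ the reverse hop has $u=1/k_{j_q}$ if $q>1$, and $u=\alpha/k_{j_1}$ if $q=1$. The triangle inequality in $L^2$ gives
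\[
\sqrt{k_{j_q}\PP(S_q)}\le\sqrt{k_{j_{q-1}}\PP(S_{q-1})}+K\sqrt{\HH_{j_{q-1}j_q}},
\]
with an extra factor $\sqrt\alpha$ in the first term on the right when $q=1$. Hence $\sqrt{\PP(S_h)}\le\sqrt{\alpha K}+K\sqrt{K\HH_\Gamma}$. Summing over the at most $(K+1)^2$ subpaths proves \eqref{path1}.

For \eqref{path2} we may assume that $\HH_\Gamma\le1$. Both events in \eqref{path2} require an open node on $\Gamma$. By \eqref{path1}, we may restrict both to configurations with no overfull node on $\Gamma$. Moving one particle from $j$ to $j'$ is then a bijection $n\mapsto n'$ from the first event to the second, and it leaves $\psi$ unchanged.

Let $\mathcal P$ be the marginal law on $\Gamma\cup\{i\}$, let $W(n)=\prod_{l\in\Gamma}k_l^{n_l}$, and put $f=\sqrt{\mathcal P/W}$. Since $W(n)/k_j=W(n')/k_{j'}$,
\begin{equation}\label{long}
\sum_n\Big(\sqrt{\mathcal P(n)/k_j}-\sqrt{\mathcal P(n')/k_{j'}}\Big)^2=\sum_n\frac{W(n)}{k_j}\big(f(n)-f(n')\big)^2 ,
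\end{equation}
where the sums run over the first event.

We pass from $n$ to $n'$ by hops into open nodes. Cut $\Gamma$ at its open nodes, and treat the pieces in order, starting from $j$. Within a piece, perform the forward hops in reverse order, beginning with the last edge. This moves one particle from the first node of the piece to the last. Each edge of $\Gamma$ is used once, and no node ever becomes overfull. Thus each step $\xi\to\xi'$, from a node $l$ to the next node $l'$, corresponds to the term $W(\xi)(f(\xi)-f(\xi'))^2/k_l$ in the marginal version of $\HH_{ll'}$.

Every intermediate configuration $\xi$ differs from $n$ by the displacement of at most two particles along $\Gamma$. Hence $W(n)\le K^2W(\xi)$, and a given $\xi$ arises from at most $(K+1)^4$ configurations $n$. By the Cauchy--Schwarz inequality over the at most $K$ steps, \eqref{long} is at most $K^4(K+1)^4\HH_\Gamma$. A second application of that inequality bounds $\sum_n|\mathcal P(n)/k_j-\mathcal P(n')/k_{j'}|$ by twice the square root of \eqref{long}. This proves \eqref{path2}.\qed

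\end{document}
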